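# The Price of Deployment: Every Gaussian Bandit Algorithm Can Be Run as an Experiment That Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm may keep learning until the last individual is treated, whereas an experiment must stop and deploy one treatment. Qin and Russo determined the cost of this requirement in the large-population limit. We bound it at every population size, on every instance and against every algorithm. With Gaussian outcomes, the entire run of any bandit algorithm can be simulated exactly, up to a common random shift of the means, by an experiment that stops and deploys. If the run departs from its most-played arm $D$ times, the experiment lasts at most $4D+1$ periods and has at most twice the regret. Longer experiments reduce the overhead to as little as one extra observation per arm. We show that the tradeoff is sharp, and deduce that best-arm identification and mistake minimization are equivalent, instance by instance, within a factor of four. Among linear Gaussian experiments, such a reduction exists exactly when no action is informative without a comparison.

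## 1 Introduction

Most adaptive experiments end with a decision that is not revisited. Most bandit algorithms never make such a decision. They favor one arm more and more heavily, but their guarantees assume that they keep observing it and can change course.

Qin and Russo (2024) study the gap between the two in a model that charges for both regret and experiment length. They solve it as the population size $n$ grows with the arm means fixed. One conclusion is that ending early is cheap. In the Gaussian case, regret within a factor $1/\beta$ of the minimum is compatible with length within a factor $1/(1-\beta)$ of the minimum.

They caution that their theory does not cover small populations, expensive experiments or barely detectable effects. Optimal policies are generally unknown in those regimes, so there are no formulas to compare. We compare the two classes of procedures directly, by converting an arbitrary bandit algorithm into an experiment that ends.

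### 1.1 Contributions

1. **Exact simulation.** An experiment can reproduce all $n$ steps of a bandit algorithm while paying only for the steps spent away from the most-played arm (Theorem 1). The bounds hold on every sample path, for any number of arms and any gaps, including ties.

2. **A sharp tradeoff between length and regret.** Suppose the algorithm plays an arm other than its favorite $r$ times. Allowing $s$ extra observations of that arm makes its contribution to the length $(r+s)^2/s$. No conversion can improve the leading constant for power-law choices of $s$ (Theorem 2). One case answers a question of Zhang and Ying (2023).

3. **Unification without asymptotics.** Every gap-dependent bound on the number of suboptimal pulls gives a best-arm identification procedure with four times that bound, plus one. The converse holds without loss (Theorem 3).

4. **When deployment is cheap.** In linear Gaussian experiments, the reduction holds if and only if the mean outcome of each single action can be explained by an unknown baseline (Theorem 4).

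**Limitations.** The sharp constants require Gaussian outcomes with known variances. For bounded outcomes we lose a constant factor. With more than two arms, the simulation does not share control observations between competitors, so it generally does not attain the exact asymptotic frontier of Qin and Russo. Section 7 shows that no exact simulation can share them.

## 2 Teaser

Suppose outcomes have unit variance and we are told that the algorithm will favor arm 1. Whenever it requests arm 1, return pure $\mathcal N(0,1)$ noise and treat nobody. Whenever it requests $j\ne1$, treat two individuals with $j$ and two with arm 1, and return the difference of the averages. This difference is $\mathcal N(\theta_j-\theta_1,1)$.

The algorithm then faces exactly the instance $\theta-\theta_1\mathbf 1$, which has the same gaps as $\theta$. A run of $10^8$ steps that leaves arm 1 on 1,350 occasions is reproduced from 5,400 individuals.

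The difficulty is that the favorite is unknown and may change many times. A wrong reference arm causes linear regret, and restarting with a new reference changes the algorithm's behavior. We instead measure all means from a random level that is never drawn. As the run proceeds, this level becomes tied to whichever arm has been played most.

## 3 Literature review

Bui et al. (2011), Jamieson et al. (2014), Degenne et al. (2019) and Zhang and Ying (2023) analyze particular algorithms that both stop and control regret. Garivier et al. (2016) show that, with two Gaussian arms, alternating and then committing asymptotically doubles the optimal regret. Qin and Russo (2024) obtain the whole asymptotic frontier, joining the theories of Lai and Robbins (1985) and Garivier and Kaufmann (2016). None of these papers compares an experiment with an arbitrary algorithm at a fixed $n$. Sellke and Valiant (2026) make a finite-sample comparison of a different kind: under independent priors, Thompson sampling makes at most twice the optimal expected number of mistakes. Their problem has no stopping decision.

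Our tools have classical sources. For two arms, Robbins and Siegmund (1974) observed that shift-invariant sequential rules accumulate information at the rate $N_1N_2/(N_1+N_2)$. This is the closest precedent for our accounting. Hansen and Torgersen (1974) compare fixed Gaussian designs through their information matrices, and Greenshtein (1996) compares sequential experiments. Lemma 1 is the familiar splitting of a Gaussian observation into independent parts (see Neufeld et al., 2024).

Running a bandit algorithm on stored observations appears in Joulani et al. (2013). Feeding it comparisons with a reference arm appears in Ailon et al. (2014). What we add is a sampling budget that permits exact simulation however often the reference changes, and that stops growing when the algorithm stops exploring.

## 4 Problem formulation

We use the model of Qin and Russo. There are $n$ individuals and $k$ arms. Arm $i$ gives independent $\mathcal N(\theta_i,1)$ outcomes; any known common variance reduces to this case by scaling. The instance $\theta\in\mathbb R^k$ is arbitrary, and $\Delta_i=\max_j\theta_j-\theta_i$.

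### 4.1 Policies

A *policy* $\pi$ treats individuals sequentially, using past outcomes and a random seed. At a stopping time $\tau\le n$ it deploys an arm $\hat I$ to all remaining individuals. Let $T_i$ be the total number who receive arm $i$, before or after deployment. Then

$$\mathrm{Length}_\theta(\pi)=\mathbb E_\theta\tau,\qquad \mathrm{Regret}_\theta(\pi)=\sum_i\Delta_i\,\mathbb E_\theta T_i .$$

### 4.2 Bandit algorithms

A *bandit algorithm* chooses arms $A_0,\dots,A_{n-1}$ from past outcomes and a seed, with no duty to stop. Let $N_t$ be its vector of counts after $t$ steps, and write $N_i=N_{n,i}$ for the final count of arm $i$. Define

$$J\in\arg\max_i N_i,\qquad D=n-N_J .$$

Thus $D$ is the amount of exploration as judged in hindsight. When the best arm is unique, $D$ is at most the number of suboptimal pulls. Every policy is also a bandit algorithm, with $D\le\tau$.

### 4.3 The unknown baseline

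Fix an integer $m\ge1$. Let $\bar{\mathbb P}_\theta$ be the law of the algorithm's run on $\theta+\mu\mathbf 1$, where $\mu\sim\mathcal N(0,1/m)$ is drawn once and hidden. Put

$$\bar R_\theta=\sum_i\Delta_i\,\bar{\mathbb E}_\theta N_i .$$

The shift changes no gap. It has no effect on the law of the actions of a *shift-invariant* algorithm, such as UCB or Thompson sampling with a flat prior. For any other algorithm, a guarantee stated in terms of gaps remains valid under $\bar{\mathbb P}_\theta$. Theorem 4 shows that the shift cannot be removed.

## 5 Main results, specialized to the $k$-armed setting

### 5.1 An algorithm template

A *surplus* is a function $s$ on the positive integers such that $0<s(r)\le r$ and both $s(r)$ and $r^2/s(r)$ are nondecreasing. Define

$$f(r)=r+s(r),\qquad g(r)=r+\frac{r^2}{s(r)},\qquad h(r)=f(r)+g(r)=\frac{(r+s(r))^2}{s(r)},$$

with $f(0)=g(0)=h(0)=0$. When the simulated algorithm has counts $N$, the experiment will have sampled arm $i$ exactly

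$$M_i(N)=\Big\lceil\min\Big\{f(N_i),\ m+\sum_{j\ne i}g(N_j)\Big\}\Big\rceil\tag{1}$$

times. The second term does not depend on $N_i$. Once it is the smaller term, further simulated pulls of arm $i$ cost nothing.

The experiment stores its unused information in a matrix $B$ and a vector $S$. Below, $B^+$ is the pseudoinverse and the $\xi_t$ are independent standard normals.

**Algorithm 1.** Start with $B=0$ and $S=0$. For $t=0,\dots,n-1$:

1. Ask the bandit algorithm for $A_t$, and set $N_{t+1}=N_t+e_{A_t}$.
2. For each $i$, treat $M_i(N_{t+1})-M_i(N_t)$ new individuals with arm $i$. For each outcome $Y$, add $e_ie_i^\top$ to $B$ and $Ye_i$ to $S$.
3. Set
$$c_t=\sqrt{1+\tfrac1{t+m}},\qquad v=\frac1{c_t}\Big(e_{A_t}-\frac{N_t}{t+m}\Big),\qquad W=v^\top B^+S+\sqrt{1-v^\top B^+v}\;\xi_t .$$
Subtract $vv^\top$ from $B$ and $vW$ from $S$.
4. Give the bandit algorithm the outcome $\tilde Y_t=\frac1{t+m}\sum_{u<t}\tilde Y_u+c_tW$.

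Then stop and deploy $J$.

If the population runs out first, the experiment ends with $\tau=n$. For the analysis only, we then complete the simulated run using imaginary individuals.

### 5.2 Exact simulation

**Theorem 1.** *Fix $n,k,m$, a surplus and a bandit algorithm. Algorithm 1 is well defined. For every $\theta\in\mathbb R^k$, its simulated run has law $\bar{\mathbb P}_\theta$, and almost surely*

$$T_i\le\lceil f(N_i)\rceil\quad\text{for all }i,\qquad\qquad \tau\le m+k+\sum_{j\ne J}h(N_j).$$

*If $f$ and $g$ are integer-valued, the term $k$ can be omitted.*

Since the bounds hold on each path, tail and moment guarantees transfer along with expectations. The construction uses no assumption on $\theta$. It therefore also applies to algorithms for structured problems, such as unimodal or Lipschitz bandits.

For the rest of this section, take $m=1$.

### 5.3 The tradeoff between length and regret

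**Corollary 1.** *For every bandit algorithm, each of the following is achieved by some policy, simultaneously for all $\theta$.*

- *(a)* $\mathrm{Regret}_\theta\le2\bar R_\theta$ *and* $\mathrm{Length}_\theta\le4\bar{\mathbb E}_\theta D+1$.
- *(b) For a given $\beta\in[1/2,1)$,*
$$\mathrm{Regret}_\theta\le\frac{\bar R_\theta}{\beta}+\sum_i\Delta_i,\qquad \mathrm{Length}_\theta\le\frac{\bar{\mathbb E}_\theta D}{\beta(1-\beta)}+k+1 .$$
- *(c)* $\mathrm{Regret}_\theta\le\bar R_\theta+\sum_i\Delta_i$ *and* $\tau\le1+\sum_{j\ne J}(N_j+1)^2$.

These are the cases $s(r)=r$, $s(r)=r(1-\beta)/\beta$ and $s(r)=1$ of Theorem 1. Part (c) says that commitment need cost only one extra observation per arm.

Part (b) is the finite-sample counterpart of Proposition 2 of Qin and Russo, and $\beta$ again acts as an exploitation rate. Once the run has a clear leader, each simulated pull of a challenger triggers about $1/\beta$ observations of the challenger and $1/(1-\beta)$ of the leader. The leader's share is then $\beta$, as in top-two sampling (Russo, 2020).

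A sublinear surplus preserves the Lai–Robbins constant.

**Corollary 2.** *For each $\gamma\in(0,1)$ there are policies such that, at every $\theta$ with a unique best arm $I^*$, as $n\to\infty$,*

$$\mathrm{Regret}_\theta\le\sum_{j\ne I^*}\frac{2\ln n}{\Delta_j}+O(\ln^\gamma n),\qquad \mathrm{Length}_\theta=O(\ln^{2-\gamma}n),$$

*and $I^*$ is deployed with probability $1-O(1/n)$.*

Zhang and Ying (2023) give a two-arm lower bound of order $\ln^{2-\gamma}n$ on the length. For $\gamma=1/2$ they attain $O(\ln^2n)$ and ask whether $O(\ln^{3/2}n)$ is possible. Corollary 2 shows that it is.

The next result shows that even the leading constant in Theorem 1 is optimal. It applies to all policies, whether or not they use simulation.

**Theorem 2 (Sharpness).** *Let $k=2$ and $s(r)=\lambda r^\gamma$ with $\lambda,\gamma\in(0,1]$. Fix $\rho\in(0,1)$ and $K\ge0$. For all large $n$ there is a shift-invariant algorithm such that no policy satisfies, at every $\theta$,*

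$$\mathrm{Regret}_\theta\le\sum_i\Delta_i\big(\bar{\mathbb E}_\theta f(N_i)+K\big),\qquad \mathrm{Length}_\theta\le\bar{\mathbb E}_\theta\min\{n,\ \rho h(D)+K\}.$$

*For $\gamma=1$ this remains true without the truncation at $n$.*

### 5.4 Equivalence with best-arm identification

Let $\Theta$ be any set of instances with a unique best arm that is closed under common shifts. Let $F:\Theta\to[0,\infty)$ be unchanged by such shifts.

An algorithm run forever *settles on* arm $i$ if it plays the other arms only finitely often. Put $D_\infty=\lim_t(t-\max_iN_{t,i})$, which is finite exactly when the run settles.

**Theorem 3.** *In both statements, all bounds are required to hold for every $\theta\in\Theta$.*

- *(a) If some algorithm has $\mathbb E_\theta[n-N_{I^*}]\le F(\theta)$, then some policy has*
$$\mathbb E_\theta\big[\tau+(n-\tau)\mathbb 1\{\hat I\ne I^*\}\big]\le4F(\theta)+1 .$$
*The factor 4 cannot be lowered in general.*
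- *(b) If some algorithm settles on a suboptimal arm with probability at most $\delta$ and has $\mathbb E_\theta D_\infty\le F(\theta)$, then some identification procedure errs with probability at most $\delta$ and has $\mathbb E_\theta\tau\le4F(\theta)+1$.*

*Conversely, in each case a policy or procedure with bound $F$ gives an algorithm with bound $F$.*

The objective in (a) is the best-arm identification objective of Qin and Russo (their Example 1, with unit costs). Part (b) says that an algorithm which eventually stops exploring can be made to announce when it has. Its stopping rule is measurable but need not be computable. The policies for finite $n$ need only $n$ calls to the algorithm and linear algebra in dimension $k$.

## 6 Generalization to other outcome models

### 6.1 Linear Gaussian experiments

Let $\theta\in\mathbb R^d$, and suppose action $a\in\{1,\dots,k\}$ returns a vector with law $\mathcal N(X_a\theta,I)$, where $X_a$ is known. The columns of a known matrix $Z$ span the *baseline directions*, along which costs do not change. Now $\bar{\mathbb P}_\theta$ is the law of a run on $\theta+Z\mu$, with $\mu\sim\mathcal N(0,I)$. Section 5 is the case $X_a=e_a^\top$ and $Z=\mathbf 1/\sqrt m$.

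Call the model *comparative* if

$$\operatorname{range}(X_a)=\operatorname{range}(X_aZ)\quad\text{for every }a .$$

In words, any mean outcome of a single action can be explained by the baseline. Using operator norms, define

$$m=\max_a\|(X_aZ)^+\|^2,\qquad \omega=\max\Big\{1,\ \max_{a,b}\|X_bZ(X_aZ)^+\|^2\Big\}.$$

**Theorem 4.** *Let $k\ge2$.*

- *(a) If the model is comparative, then for every algorithm and surplus some policy generates a run with law $\bar{\mathbb P}_\theta$ for every $\theta$, and satisfies*
$$T_a\le\lceil f(N_a)\rceil,\qquad \tau\le m+k+\sum_{b\ne J}\big(f(N_b)+\omega g(N_b)\big).$$
*The term $k$ can be omitted if $m$, $f$ and $\omega g$ are integer-valued.*
- *(b) If the model is not comparative, there are instances $\theta,\vartheta$ and, for each $n$, an algorithm with $\bar{\mathbb E}_\theta D\le1$ and the following property. For any constant $C$, policies satisfying $\mathbb ET_b\le C(1+\bar{\mathbb E}N_b)$ for all $b$ at both instances have $\mathrm{Length}_\theta=\Omega(\ln n)$.*

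The regret overhead in (a) does not depend on the model. Three examples are:

- **Unequal known variances.** With $Z=\sigma_{\max}\mathbf 1$, we get $m=1$ and $\omega=\sigma_{\max}^2/\sigma_{\min}^2$.
- **Linear bandits with an intercept.** Here $m=\omega=1$.
- **Personalized deployment.** Each period brings one individual from each of several segments, and each segment has its own baseline. An action assigns a treatment to every segment, subject to arbitrary constraints. Then $X_aZ=I$, so Corollary 1(a) holds with no dependence on the number of segments or actions.

Taking $Z=0$ in (b) shows that Theorem 1 needs its shift. The obstruction is that a known baseline permits learning without exploration, as in Bubeck et al. (2013).

### 6.2 Bounded outcomes

**Proposition 1.** *Suppose the $k$ arms have arbitrary distributions on $[0,1]$ with means $\theta$. For every Gaussian bandit algorithm there is a policy with*

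$$\mathrm{Regret}_\theta\le6.4\,\bar R_\theta,\qquad \mathrm{Length}_\theta\le2.7\,(4\bar{\mathbb E}_\theta D+1),$$

*where the right sides refer to unit-variance Gaussian outcomes and $m=1$.*

## 7 Characterizing exact simulation by a skeptic's test

In the "Skeptic's Standoff" of Qin and Russo, the experimenter must refute alternatives under which another arm is best. Exact simulation corresponds to a skeptic who may raise any alternative.

A *budget* is a coordinatewise nondecreasing map $M:\mathbb N_0^k\to\mathbb N_0^k$ with $M(0)=0$. Call it *sufficient* if, for every horizon and algorithm, some procedure generates a run with law $\bar{\mathbb P}_\theta$ for every $\theta$ while sampling each action $a$ at most $M_a(N)$ times. Here $N$ is the final count vector of the generated run, and the supply of individuals is unlimited. Define the quadratic form

$$Q_N(x)=\min_u\Big\{\|u\|^2+\sum_aN_a\|X_a(x-Zu)\|^2\Big\}.$$

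**Theorem 5.** *A budget is sufficient if and only if*

$$Q_N(x)\le\sum_aM_a(N)\,\|X_ax\|^2\qquad\text{for all }N\text{ and }x.\tag{2}$$

For fixed counts, the two sides of (2) are twice the Kullback–Leibler divergences between $\theta$ and $\theta+x$, in the simulated run and in the real experiment respectively. A static comparison of divergences therefore settles the adaptive finite-sample question.

**Corollary 3.** *In the $k$-armed model, let $M$ be a sufficient budget with $M_j(N)\le f(N_j)$ for all $j$ and $N$. Holding the other counts fixed,*

$$\lim_{N_i\to\infty}M_i(N)\ \ge\ m+\sum_{j\ne i}g(N_j).$$

Up to rounding, the cap in (1) is thus the smallest possible. In particular, its sum cannot be replaced by a maximum.

## 8 Conclusion

With Gaussian outcomes and an unknown baseline, the freedom to keep experimenting is worth little. An algorithm that explores rarely can be replaced by an experiment that ends early, at a price that is explicit for every population size. The worst case for this price already occurs with two arms and a large population. We have not determined the sharp price for other exponential families, or for personalization with randomly arriving covariates.

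## Outline of appendix

Appendix A proves Theorem 5 and Corollary 3. Appendix B derives Theorems 1, 3 and 4(a), except for the sharpness claim in Theorem 3. Appendix C proves Corollary 2. Appendix D proves the lower bounds, and Appendix E proves Proposition 1.

## A Proofs for Section 7

**Lemma 1 (Splitting).** *Let $S\sim\mathcal N(B\theta,B)$ and $V^\top V\preceq B$, and let $\xi$ be an independent standard normal vector. Put*

$$W=VB^+S+(I-VB^+V^\top)^{1/2}\xi,\qquad S'=S-V^\top W,\qquad B'=B-V^\top V .$$

*Then $W\sim\mathcal N(V\theta,I)$ and $S'\sim\mathcal N(B'\theta,B')$, and they are independent.*

*Proof.* The hypothesis gives $\ker B\subseteq\ker V$, so $VB^+B=V$. It also gives $\|V(B^+)^{1/2}\|\le1$, so the square root exists. Hence $\mathbb EW=V\theta$, $\operatorname{Cov}(W)=I$ and $\operatorname{Cov}(S,W)=V^\top$. It follows that $\mathbb ES'=B'\theta$, $\operatorname{Cov}(S')=B'$ and $\operatorname{Cov}(S',W)=0$. The pair is jointly Gaussian, so it is independent. ∎

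Let $\mathcal F_t$ be generated by the algorithm's seed and $\tilde Y_0,\dots,\tilde Y_{t-1}$. It determines $A_t$. With $X=X_{A_t}$, define the $\mathcal F_t$-measurable quantities

$$\Lambda_t=\sum_aN_{t,a}X_a^\top X_a,\qquad H_t=I+Z^\top\Lambda_tZ,\qquad P_t=ZH_t^{-1}Z^\top,$$

$$b_t=XP_t\sum_{r<t}X_{A_r}^\top\tilde Y_r,\qquad \Sigma_t=I+XP_tX^\top,\qquad V_t=\Sigma_t^{-1/2}X(I-P_t\Lambda_t).$$

None of them involves $\theta$.

**Lemma 2.** *Under $\bar{\mathbb P}_\theta$, the law of $\tilde Y_t$ given $\mathcal F_t$ is $\mathcal N(b_t+\Sigma_t^{1/2}V_t\theta,\ \Sigma_t)$. Moreover,*

$$Q_{N_{t+1}}(x)-Q_{N_t}(x)=\|V_tx\|^2 .$$

*Proof.* Actions are functions of the seed and past outcomes, so they do not affect the likelihood of $\mu$. Given $\mathcal F_t$, the vector $\mu$ is therefore Gaussian with covariance $H_t^{-1}$ and mean

$$H_t^{-1}Z^\top\Big(\sum_{r<t}X_{A_r}^\top\tilde Y_r-\Lambda_t\theta\Big).$$

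The next outcome is $X\theta+XZ\mu$ plus independent standard noise. This gives the first claim.

The function minimized in $Q_{N_t}(x)$ equals

$$Q_{N_t}(x)+(u-u_t)^\top H_t(u-u_t),\qquad u_t=H_t^{-1}Z^\top\Lambda_tx .$$

Put $y=X(x-Zu_t)=\Sigma_t^{1/2}V_tx$. By the Woodbury identity,

$$Q_{N_{t+1}}(x)-Q_{N_t}(x)=\min_w\{w^\top H_tw+\|y-XZw\|^2\}=y^\top\Sigma_t^{-1}y=\|V_tx\|^2 .\qquad∎$$

**Proof of Theorem 5.** Assume (2), and identify $Q_N$ with its matrix. We maintain the invariant

$$S_t\mid\mathcal F_t\ \sim\ \mathcal N(B_t\theta,B_t),\qquad B_t=\sum_aM_a(N_t)X_a^\top X_a-Q_{N_t}.\tag{3}$$

It holds at $t=0$ with $S_0=0$.

At step $t$, take $M_a(N_{t+1})-M_a(N_t)$ fresh observations of each action $a$. For each observation $Y$, add $X_a^\top Y$ to $S_t$. The numbers taken are $\mathcal F_t$-measurable. Hence the resulting vector $S$ is, given $\mathcal F_t$, distributed as $\mathcal N(B\theta,B)$, where

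$$B=\sum_aM_a(N_{t+1})X_a^\top X_a-Q_{N_t}\ \succeq\ Q_{N_{t+1}}-Q_{N_t}=V_t^\top V_t .$$

Here we used (2) and Lemma 2.

Apply Lemma 1 conditionally on $\mathcal F_t$ with $V=V_t$. Set $\tilde Y_t=b_t+\Sigma_t^{1/2}W$ and $S_{t+1}=S'$. Then $\tilde Y_t$ has the conditional law in Lemma 2. Also $\mathcal F_{t+1}$ is generated by $\mathcal F_t$ and $W$, and $S'$ is conditionally independent of $W$. So (3) holds at $t+1$. By induction the run has law $\bar{\mathbb P}_\theta$.

Conversely, suppose $M$ is sufficient. Apply it to an algorithm that plays a fixed sequence with counts $N$. By Lemma 2 and the chain rule,

$$\mathrm{KL}(\bar{\mathbb P}_\theta,\bar{\mathbb P}_{\theta+x})=\tfrac12Q_N(x).$$

The run is a randomized function of a table holding $M_a(N)$ observations of each action. The laws of that table have divergence $\frac12\sum_aM_a(N)\|X_ax\|^2$. Data processing gives (2). ∎

**Proof of Corollary 3.** In this model $Q_N(x)=\min_u\{mu^2+\sum_jN_j(x_j-u)^2\}$. As $N_i\to\infty$ it tends to $mx_i^2+\sum_{j\ne i}N_j(x_j-x_i)^2$.

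Write $s_j=s(N_j)$. Take $x_i=1$ and $x_j=-N_j/s_j$, with $x_j=0$ when $N_j=0$. Summing over $j\ne i$ with $N_j>0$, (2) gives

$$\lim M_i\ge m+\sum_j\frac{N_j(N_j+s_j)^2-(N_j+s_j)N_j^2}{s_j^2}=m+\sum_jg(N_j).\qquad∎$$

## B Proofs of the reductions

**Proof of Theorem 4(a).** Use the budget

$$M_a(N)=\Big\lceil\min\Big\{f(N_a),\ m+\omega\sum_{b\ne a}g(N_b)\Big\}\Big\rceil .$$

It is nondecreasing and vanishes at $0$. Fix any count vector $N$, with largest coordinate $J$. Since $s(r)\le r$, we have $f\le g$. For $b\ne J$ this gives $f(N_b)\le g(N_J)$, and so

$$M_b(N)=\lceil f(N_b)\rceil\ge N_b .\tag{4}$$

We check (2). If $M_J(N)\ge N_J$, take $u=0$ in the definition of $Q_N$. Otherwise $M_J(N)\ge m+\omega\sum_{b\ne J}g(N_b)$, and we take $u=(X_JZ)^+X_Jx$. Because the model is comparative, $X_J(x-Zu)=0$. By the definitions of $m$ and $\omega$,

$$\|u\|^2\le m\|X_Jx\|^2,\qquad \|X_bZu\|^2\le\omega\|X_Jx\|^2 .$$

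The inequality $\|y-z\|^2\le(1+\eta)\|y\|^2+(1+1/\eta)\|z\|^2$ with $\eta=s(r)/r$ reads

$$r\|y-z\|^2\le f(r)\|y\|^2+g(r)\|z\|^2 .$$

Therefore

$$Q_N(x)\le\sum_{b\ne J}f(N_b)\|X_bx\|^2+\Big(m+\omega\sum_{b\ne J}g(N_b)\Big)\|X_Jx\|^2,$$

which proves (2).

Run the procedure of Appendix A. Let $N$ now be its final counts, and deploy $J$. Then $\tau=\min\{n,\sum_aM_a(N)\}$, which gives the length bound; the term $k$ comes only from rounding.

If $\tau=n$, then $T_a\le M_a(N)\le\lceil f(N_a)\rceil$ for every $a$. If $\tau<n$, then (4) gives $T_b=\lceil f(N_b)\rceil\ge N_b$ for $b\ne J$. Hence $T_J=n-\sum_{b\ne J}T_b\le N_J$. ∎

**Proof of Theorem 1.** Take $X_a=e_a^\top$ and $Z=\mathbf 1/\sqrt m$. The model is comparative, with the same $m$ and with $\omega=1$. Also $P_t=\mathbf 1\mathbf 1^\top/(t+m)$. Hence $\Sigma_t=c_t^2$, $V_t=v^\top$ and $b_t=\sum_{u<t}\tilde Y_u/(t+m)$. The procedure above is exactly Algorithm 1. ∎

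**Proof of Theorem 3.** The hypotheses hold at every shift of $\theta$, so they hold under $\bar{\mathbb P}_\theta$. Use $s(r)=r$, which gives $\tau\le4D+1$.

(a) If $\tau=n$ or $J=I^*$, the realized cost is $\tau\le4(n-N_{I^*})+1$. Otherwise $N_{I^*}\le n/2$, and the cost is $n\le2(n-N_{I^*})$. Take expectations. Conversely, the number of mistakes made by any policy is at most its realized cost. Sharpness is proved in Appendix D.

(b) Run Algorithm 1 with no horizon and an unlimited population. Include all the $\xi_t$ in the seed. The run settles almost surely, and in total it requests at most $4D_\infty+1$ real observations.

After each request has been served, the simulated run up to the next request is a measurable function of the seed and the observations so far. Stop if there is no next request. In that case the whole remaining run is determined, and we recommend the arm on which it settles. This arm is suboptimal with probability at most $\delta$.

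Conversely, follow an identification procedure and then play its recommendation forever. This algorithm has $D_\infty\le\tau$. ∎

## C Proof of Corollary 2

We use the inequality of Lorden (1970). If a random walk has i.i.d. increments $U$ with $\mathbb EU>0$, its expected overshoot of any level $y\ge0$ is at most $\mathbb EU^2/\mathbb EU$. By Wald's identity, the first passage time has mean at most

$$y/\mathbb EU+\mathbb EU^2/(\mathbb EU)^2.\tag{5}$$

Let $\ell=\ln n+2\ln\ln n$. The algorithm UCB plays each arm once. It then maximizes the empirical mean plus $\sqrt{2\ell/N_{t,i}}$. It is shift-invariant. The following estimates are standard, and we include the proof.

**Lemma 3.** *Let the best arm be unique. There are random variables $\nu_j$ such that, outside an event of probability at most $C_0/n$, we have $N_j\le\nu_j$ for all $j\ne I^*$. The constant $C_0$ is absolute. With $r_j=2\ell/\Delta_j^2$,*

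$$\mathbb E\nu_j\le r_j+\frac4{\Delta_j^2}+1,\qquad \mathbb P(\nu_j>r)\le\exp\Big(-\frac{\Delta_j^2(r-r_j)^2}{8r}\Big)\quad\text{for integers }r\ge r_j .$$

*In particular, for fixed $\theta$ and $0<p\le2$, $\ \mathbb E\nu_j^p\le(1+o(1))r_j^p$.*

*Proof.* The exceptional event is that the index of $I^*$ is at most $\theta_{I^*}$ at some sample size $r\le n$. Split the sample sizes into blocks $[q^i,q^{i+1})$ with $q=1+1/\ell$. The Gaussian maximal inequality bounds the probability for each block by $e^{-\ell/q}\le e^{1-\ell}$. There are at most $1+(\ell+1)\ln n$ blocks, so the total is $O(1/n)$.

Off this event, arm $j$ is never played again once its index is at most $\theta_{I^*}$. Let $Y_1,Y_2,\dots$ be its outcomes. Let $\nu_j$ be the first $r$ with

$$\sum_{u\le r}(\theta_{I^*}-Y_u-\Delta_j/2)>\ell/\Delta_j .$$

Since $\sqrt{2\ell r}\le\ell/\Delta_j+r\Delta_j/2$, the index at sample size $\nu_j$ is below $\theta_{I^*}$. Thus $N_j\le\nu_j$.

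The increments are $\mathcal N(\Delta_j/2,1)$. The mean bound follows from (5), and the tail bound from the Gaussian tail at time $r$. Summing the tail gives the moment bound. ∎

Apply Theorem 1 to UCB with $s(r)=r^\gamma$. Lemma 3 gives $\bar{\mathbb E}_\theta N_j\le2\ln n/\Delta_j^2+O(\ln\ln n)$. The regret bound follows from the concavity of $f$.

With probability $1-O(1/n)$, we have $N_j\le\nu_j\le n^{1/4}$ for all $j\ne I^*$. For large $n$, on this event, $J=I^*$ and

$$\tau\le1+k+4\sum_{j\ne I^*}\nu_j^{2-\gamma}<n .$$

So $I^*$ is deployed. The complementary event adds $O(1)$ to the expected length, and the moment bound finishes the proof. ∎

## D Proofs of the lower bounds

**Lemma 4.** *Fix a policy, an action $a$ and instances $\theta,\vartheta$. Let $w_b$ be the expected number of within-experiment plays of $b$ under $\theta$. Then*

$$\frac12\sum_bw_b\|X_b(\theta-\vartheta)\|^2\ \ge\ \ln\frac{n}{4\big(\mathbb E_\theta\tau+\mathbb E_\theta[n-T_a]+\mathbb E_\vartheta T_a\big)} .$$

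*Proof.* By the chain rule, the left side is the divergence $\mathrm{KL}$ between the two laws of the seed and the stopped history. Let $E=\{\tau\le n/2,\ \hat I=a\}$. On $E$ we have $T_a\ge n/2$. Off $E$ we have $\tau+n-T_a\ge n/2$. By Markov's inequality,

$$\mathbb P_\theta(E^c)+\mathbb P_\vartheta(E)\le\frac2n\big(\mathbb E_\theta\tau+\mathbb E_\theta[n-T_a]+\mathbb E_\vartheta T_a\big).$$

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) says that this sum of probabilities is at least $\frac12e^{-\mathrm{KL}}$. ∎

**Proof of Theorem 2.** Take UCB, and suppose the stated policies exist for infinitely many $n$. Let $\theta=(1,0)$, $r=2\ln n$ and $s=\lambda r^\gamma$. Note that $\ln\ln n=o(s)$.

We have $D\le N_2$ and $h(y)=y^{2-\gamma}/\lambda+2y+\lambda y^\gamma$. Lemma 3 therefore gives

$$w_2\le\mathbb E_\theta T_2\le r+(1+o(1))s,\qquad w:=w_1+w_2\le(\rho+o(1))\,h(r).\tag{6}$$

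The exceptional event of Lemma 3 contributes $O(1)$ to $w$, because of the truncation at $n$. When $\gamma=1$ it contributes $O(1)$ without truncation.

Put $\varepsilon=1/\ln n$. Among instances with $\vartheta_2-\vartheta_1=\varepsilon$, choose one minimizing $\sum_iw_i(\theta_i-\vartheta_i)^2$. The minimum is $(1+\varepsilon)^2w_1w_2/w$, read as $0$ if $w=0$. The assumed regret bound and Lemma 3 give $\mathbb E_\vartheta T_1=O(\ln^3n)$. By Lemma 4 with $a=1$,

$$\frac{w_1w_2}{w}\ge r',\qquad\text{where } r'=r-O(\ln\ln n).\tag{7}$$

Thus $w_2>r'$ and $w\ge w_2^2/(w_2-r')$.

The function $y\mapsto y^2/(y-r')$ decreases on $(r',2r']$ and is minimized at $2r'$. By (6), $w$ is at least its value at

$$y=\min\{r+(1+o(1))s,\ 2r'\}=r'+(1+o(1))s,$$

where the equality uses $s\le r$. Hence $w\ge(1-o(1))h(r)$. This contradicts (6). ∎

**Sharpness in Theorem 3(a).** Let $k=2$ and let $F$ be the expected number of mistakes of UCB. Suppose a policy has cost at most $CF+1$ everywhere. The cost bounds both the length and the number of mistakes, so (7) holds again. It gives $w\ge4r'$. Since $F(\theta)\le(1+o(1))r$, we need $C\ge4$. ∎

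**Proof of Theorem 4(b).** There are an action $a$, a vector $x$ and a unit vector $v$ with $v^\top X_aZ=0$ and $v^\top X_ax=1$. Take $\theta=0$ and $\vartheta=x$. For an outcome $Y$ of action $a$, the statistic $v^\top Y$ is $\mathcal N(0,1)$ at every baseline shift of $\theta$. It is $\mathcal N(1,1)$ at every baseline shift of $\vartheta$.

Let the algorithm play $a$ until the running sum of $v^\top Y-\frac12$ exceeds $\ln n$, and a fixed other action afterwards. Under $\theta$ the exponential of this sum is a martingale with mean one. The switch therefore occurs with probability at most $1/n$, and

$$\bar{\mathbb E}_\theta D\le\bar{\mathbb E}_\theta[n-N_a]\le1 .$$

Under $\vartheta$, (5) gives $\bar{\mathbb E}_\vartheta N_a=O(\ln n)$.

A policy with the stated counts has $\mathbb E_\theta[n-T_a]=O(1)$ and $\mathbb E_\vartheta T_a=O(\ln n)$. If $\mathbb E_\theta\tau\le\ln n$, Lemma 4 yields

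$$\tfrac12\max_b\|X_bx\|^2\;\mathbb E_\theta\tau\ge\ln n-O(\ln\ln n).$$

In either case $\mathbb E_\theta\tau=\Omega(\ln n)$. ∎

## E Proof of Proposition 1

We generate exact Gaussian outcomes by rejection sampling. The acceptance step is a Bernoulli factory (Keane and O'Brien, 1994) using a Poisson device like that of Beskos et al. (2006).

Turn an outcome $Y$ of arm $i$ into a coin that equals $+1$ with probability $Y$ and $-1$ otherwise. Its mean is $d=2\theta_i-1$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. One trial proceeds as follows.

1. Draw $z$ from the density $\varphi(z)e^{|z|/2}/\kappa$, where $\kappa=2e^{1/8}\Phi(1/2)$.
2. Toss a $\mathrm{Poisson}(|z|)$ number of single coins and a $\mathrm{Poisson}(1/4)$ number of pairs.
3. Accept if every single coin equals $\operatorname{sign}(z)$ and the two coins of every pair differ.

Given $z$, the acceptance probability is $\exp\{(zd-|z|)/2-(1+d^2)/8\}$. So a trial is accepted with probability $e^{-1/8}/\kappa$, and an accepted $z$ has density $\varphi(z-d/2)$. Hence $z+\frac12\sim\mathcal N(\theta_i,1)$. By Wald's identity, the expected number of coins per accepted value is

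$$\kappa e^{1/8}\big(\mathbb E|z|+\tfrac12\big)=2e^{1/4}\big(\varphi(\tfrac12)+\Phi(\tfrac12)\big)<2.7 .$$

Supply these values to Algorithm 1 with $s(r)=r$ and $m=1$. Whether a value is requested is decided before its coins are tossed. So the expected within-experiment count of arm $i$ is at most $2.7\,\mathbb EM_i(N)\le5.4\,\bar{\mathbb E}_\theta N_i$. Likewise the expected length is at most $2.7(4\bar{\mathbb E}_\theta D+1)$. Exhausting the population only lowers these counts.

Finally, deploy arm $i$ with probability $N_i/n$. This adds at most $\bar R_\theta$ to the regret, for a total of at most $6.4\,\bar R_\theta$. ∎
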